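\documentclass[11pt]{amsart}

\usepackage{a4wide, amsmath, amssymb, amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N\mkern-2mu N}}

\title[Universal approximation in Orlicz spaces]{A short proof of the universal approximation property in Orlicz spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  A short and self-contained proof is given of the theorem of Ceylan and Pr\"omel that four classes of neural networks are dense in Orlicz hearts, and of its distributionally robust consequence. The proof uses no duality and no earlier approximation theorem for neural networks. Explicit formulas place cosines, or indicators of boxes, in the closure of each class, and one monotone class argument does the rest. We also show that two cases of the theorem fail when read literally, and we supply the missing hypotheses.
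\end{abstract}

\maketitle

\section{Introduction}

Universal approximation theorems (UATs) assert that a class of neural networks is dense in a space of functions. The first ones concerned sigmoidal activation functions \cite{Cyb89,Fun89,HSW89}. They were followed by results for bounded activations \cite{Hor91}, non-polynomial activations \cite{LLPS93,Pin99}, deep narrow networks \cite{LPW17,HS17,KL20} and functional input networks \cite{CST23}.

Ceylan and Pr\"omel \cite[Theorem~2.3]{CP25} carried these four settings over to Orlicz spaces. They deduced that a single network can approximate a given function in $L^1(\nu)$ for all measures $\nu$ in a weakly compact family at once. Their proof consists of four separate arguments, each built on an earlier UAT. For bounded activations it combines the Hahn--Banach theorem and Orlicz duality with a theorem of Hornik \cite[Theorem~5]{Hor91}, which in turn rests on the theory of closed ideals in $L^1(\R)$. The other cases transfer the UATs of \cite{KL20}, \cite{LLPS93} and \cite{CST23} by means of regularity of measures, the theorems of Urysohn, Lusin and Tietze, and a cut-off construction. The closest other work known to us is \cite{AS26}, which treats shallow networks with bounded sigmoidal activation in Orlicz spaces over general finite measure spaces.

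The purpose of this note is to replace the four arguments, \emph{together with the four UATs behind them}, by one short argument. Dominated convergence holds for the norm of the Orlicz heart. By the monotone class theorem it is therefore enough to approximate cosines, or indicators of boxes, boundedly and almost everywhere. This can be done by hand. The main point is that, for a bounded smooth function $r$, the average of dilations
\begin{equation*}
  \int_{-1}^1(1-|s|)\,r''(st)\dd s=\frac{r(t)-2r(0)+r(-t)}{t^2}
\end{equation*}
is integrable in $t$, so that it can be convolved with a cosine. This identity takes the place of Hornik's theorem. The only outside results used are the textbook facts listed in Appendix~\ref{sec:appendix}.

Two cases of \cite[Theorem~2.3]{CP25} are false when read literally, so any proof has to amend them. A bounded measurable activation must be non-constant modulo Lebesgue null sets, and an additive family needs some form of closure under subtraction. We make these two amendments and no others. The first is necessary and sufficient, and the second is sharp for families of affine maps.

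\medskip
\noindent\textbf{Organization of the paper:} Section~\ref{sec:UAT} states and proves the main theorem. Section~\ref{sec:robust} deduces the robust version. Section~\ref{sec:examples} gives the two counterexamples.

\section{Universal Approximation in Orlicz Spaces}\label{sec:UAT}

We fix the notation, state the theorem along with a density criterion, and then check the criterion for each architecture. All functions are Borel measurable, and $t^+:=\max\{t,0\}$.

\subsection{Classes of Neural Networks}

A \emph{feedforward neural network} of depth $L$ with activation function $\varrho\colon\R\to\R$ is a map
\begin{equation*}
  \eta=w_L\circ\varrho\circ w_{L-1}\circ\dots\circ\varrho\circ w_1\colon\R^d\to\R^m,
\end{equation*}
where the $w_l$ are affine and $\varrho$ acts on each coordinate. The networks of depth $L$ and any width form the vector space $\cN^\varrho_{d,m,L,\infty}$. Those of any depth with $k$ neurons in each hidden layer form the set $\cN^\varrho_{d,m,\infty,k}$.

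The next definitions go back to \cite{CST23}, and we take them in the form used in \cite{CP25}. A \emph{weight} is a function $\psi\colon\R^d\to(0,\infty)$ whose sublevel sets $\{\psi\le R\}$ are compact. The space $\mathcal B_\psi(\R^d)$ is the closure of the bounded continuous functions $C_b(\R^d)$ under the norm $\|f\|_\psi:=\sup|f|/\psi$. An \emph{additive family} is a set $\mathcal H\subseteq\mathcal B_\psi(\R^d)$ that contains the constants, separates points and is closed under addition. Given a weight $\psi_1$ on $\R$, a continuous function $\varrho$ is \emph{$\psi_1$-activating} if the functions $t\mapsto\varrho(at+b)$, with $a\in\N_0$ and $b\in\R$, span a dense subspace of $\mathcal B_{\psi_1}(\R)$. The \emph{functional input neural networks} are the finite sums $\sum_j y_j\varrho(h_j)$ with $y_j\in\R^m$ and $h_j\in\mathcal H$. They form the vector space $\cN^{\mathcal H,\varrho}_{\R^d,\R^m}$.

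\subsection{Main Theorem and a Density Criterion}

Throughout, $\mu$ is a locally finite Borel measure on $\R^d$, and $\phi\colon\R\to[0,\infty)$ is a \emph{finite Young function}: it is even and convex, $\phi(0)=0$, and $\phi(t)\to\infty$ as $t\to\infty$. This includes all $N$-functions, and also $\phi(t)=|t|$. The \emph{gauge norm} of $f\colon\R^d\to\R^m$ is
\begin{equation*}
  N_{\phi,\mu}(f):=\inf\Bigl\{k>0:\int\phi(\|f\|/k)\dd\mu\le1\Bigr\}.
\end{equation*}
The \emph{Orlicz space} $L^\phi(\mu;\R^m)$ consists of the functions of finite gauge norm. The \emph{Orlicz heart} $M^\phi(\mu;\R^m)$ is the closed subspace of all $f$ with $\int\phi(\alpha\|f\|)\dd\mu<\infty$ for every $\alpha>0$. Functions that agree $\mu$-a.e.\ are identified, and we omit $\R^m$ when $m=1$. Bounded functions that vanish outside a set of finite measure belong to the heart.

\begin{theorem}[UAT in Orlicz Spaces]\label{thm:main}
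  In each of the following cases, the given class of networks contains a dense subset of $M^\phi(\mu;\R^m)$.
  \begin{enumerate}
    \item[(i)] The class $\cN^\varrho_{d,m,L,\infty}$ for any $L\ge2$, if $\mu$ is finite and $\varrho$ is bounded and not Lebesgue-a.e.\ constant.
    \item[(ii)] The class $\cN^\varrho_{d,m,\infty,d+m+1}$, if $\varrho(t)=t^+$.
    \item[(iii)] The class $\cN^\varrho_{d,m,L,\infty}$ for any $L\ge2$, if $\mu$ has compact support and $\varrho$ is continuous and not a polynomial.
    \item[(iv)] The class $\cN^{\mathcal H,\varrho}_{\R^d,\R^m}$, if $\mu$ is finite, $N_{\phi,\mu}(\psi)<\infty$, $\varrho$ is $\psi_1$-activating, and $\mathcal H\subseteq\mathcal B_\psi(\R^d)$ is an additive family such that $\sup\psi_1(h)/\psi<\infty$ for all $h\in\mathcal H$ and
    \begin{equation}\label{eq:D}
      \text{each element of $\mathcal H-\mathcal H$ is a pointwise limit $\lim_{j\to\infty}t_jh_j$ with $t_j\in\R$, $h_j\in\mathcal H$.}\tag{D}
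    \end{equation}
  \end{enumerate}
\end{theorem}

\begin{remark}
  The two amendments to \cite[Theorem~2.3]{CP25} are the words ``Lebesgue-a.e.'' in (i) and condition~\eqref{eq:D} in (iv). The first changes nothing if $\varrho$ is continuous or monotone. The second holds whenever $\mathcal H=-\mathcal H$, and so for every vector space, including the family of all affine maps considered in \cite{CP25}. Without them the statements are false, see Section~\ref{sec:examples}.
\end{remark}

All four cases rest on the next two lemmas.

\begin{lemma}\label{lem:DC}
  If $f_n\to f$ $\mu$-a.e.\ and $|f_n|\le g\in M^\phi(\mu)$ for all $n$, then $f_n\to f$ in $M^\phi(\mu)$.
\end{lemma}

\begin{proof}
  Clearly $f_n,f\in M^\phi(\mu)$. For $\epsilon>0$, the functions $\phi(|f_n-f|/\epsilon)$ tend to $0$ a.e.\ and are dominated by $\phi(2g/\epsilon)\in L^1(\mu)$. So their integrals are eventually at most $1$, and then $N_{\phi,\mu}(f_n-f)\le\epsilon$.
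\end{proof}

\begin{lemma}\label{lem:dense}
  Let $\mathcal C\subseteq M^\phi(\mu)$ be a set of bounded functions that is closed under multiplication, generates the Borel $\sigma$-algebra, and contains $\one_{Q_n}$ for some sets $Q_n\uparrow\R^d$. Then $\mathcal C$ spans a dense subspace of $M^\phi(\mu)$.
\end{lemma}

\begin{proof}
  Let $V$ be the closed span of $\mathcal C$ and fix $n$. The bounded functions $f$ with $f\one_{Q_n}\in V$ form a vector space containing $1$ and $\mathcal C$. By Lemma~\ref{lem:DC} it is closed under bounded pointwise limits. By the monotone class theorem (Theorem~\ref{thm:MCT}) it contains all bounded Borel functions. Finally, each $f\in M^\phi(\mu)$ is the limit of $f\one_{\{|f|\le n\}}\one_{Q_n}\in V$, again by Lemma~\ref{lem:DC}.
\end{proof}

\begin{corollary}\label{cor:cos}
  Let $\mu$ be finite, and let $\mathcal G$ be a $\Q$-vector space of real functions that contains all constants and generates the Borel $\sigma$-algebra. Then the span of $\{\cos g:g\in\mathcal G\}$ is dense in $M^\phi(\mu)$.
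\end{corollary}

\begin{proof}
  The span contains $1$. It is closed under multiplication, as $2\cos g\cos h=\cos(g+h)+\cos(g-h)$. It generates the Borel $\sigma$-algebra, as $n\cos(g/n-\pi/2)\to g$ pointwise. Apply Lemma~\ref{lem:dense} with $Q_n=\R^d$.
\end{proof}

Since $N_{\phi,\mu}(f)\le\sum_{i=1}^mN_{\phi,\mu}(f_i)$, vector-valued functions can be approximated one coordinate at a time. In cases (i), (iii) and (iv), scalar networks can be placed side by side, so there we may assume $m=1$.

\subsection{Neural Networks with Bounded or Non-Polynomial Activation Function}

In this subsection we obtain cases (i) and (iii), at every depth, from one lemma that turns neurons into cosines.

\begin{lemma}\label{lem:key}
  Let $\mu$ be finite and let $V$ be a closed subspace of $M^\phi(\mu)$. Let $\varrho$ be locally bounded and not Lebesgue-a.e.\ equal to a polynomial. Let $h\colon\R^d\to\R$ satisfy $\varrho(ah+b)\in V$ for all $a,b\in\R$. If $\varrho$ or $h$ is bounded, then $\cos h\in V$.
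\end{lemma}

\begin{proof}
  By Lemma~\ref{lem:DC}, $V$ is closed under bounded $\mu$-a.e.\ limits.

  \emph{Step 1: Averaging.} Let $I$ be a compact interval, and let $F\colon I\times\R^d\to\R$ be bounded with $F(s,\cdot)\in V$ for all $s$. We claim that
  \begin{equation}\label{eq:average}
    \int_IF(s,\cdot)\dd s\in V.
  \end{equation}
  Take independent uniform points $S_1,S_2,\dots$ in $I$. For each $x$, the law of large numbers gives $\frac{|I|}n\sum_{j\le n}F(S_j,x)\to\int_IF(s,x)\dd s$ almost surely. By Fubini's theorem, some realization of $(S_j)$ gives this convergence for $\mu$-a.e.\ $x$. This proves \eqref{eq:average}.

  \emph{Step 2: Smoothing.} Fix $n\in\N_0$. The $n$-th distributional derivative of $\varrho$ is not zero, so there is $k\in C_c^\infty(\R)$ such that the smooth function $r:=\varrho*k$ has $r^{(n)}(0)=1$. By \eqref{eq:average},
  \begin{equation}\label{eq:smooth}
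    r^{(j)}(ah+b)=\int k^{(j)}(s)\,\varrho(ah+b-s)\dd s\in V,\qquad j\in\N_0,\ a,b\in\R.
  \end{equation}

  \emph{Step 3: Bounded $\varrho$.} Take $n=2$. By Taylor's formula,
  \begin{equation}\label{eq:bump}
    u(t):=\int_{-1}^1(1-|s|)\,r''(st)\dd s=\frac{r(t)-2r(0)+r(-t)}{t^2},
  \end{equation}
  the last equality holding for $t\ne0$. The integral shows that $u$ is even and continuous with $u(0)=1$. By \eqref{eq:average} and \eqref{eq:smooth}, it also shows that $u(ah+b)\in V$ for all $a,b$. The quotient shows that $u$ is bounded and integrable, because $r$ is bounded. Its Fourier transform $\hat u(\xi)=\int u(t)\cos(\xi t)\dd t$ is continuous and not identically zero, so $\hat u(\xi)\ne0$ for some $\xi\ne0$. As $R\to\infty$,
  \begin{equation*}
    \int_{-R}^R\cos(\xi s)\,u(h/\xi-s)\dd s\longrightarrow\int_\R\cos(h-\xi t)\,u(t)\dd t=\hat u(\xi)\cos h
  \end{equation*}
  pointwise. The left-hand side lies in $V$ by \eqref{eq:average} and is bounded by $\int|u|\dd t$. Hence $\cos h\in V$.

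  \emph{Step 4: Bounded $h$.} Start from $r(ah)\in V$ and differentiate $n$ times with respect to $a$. At each stage the difference quotients lie in $V$, and they converge boundedly by the mean value theorem. So $h^nr^{(n)}(ah)\in V$ for all $a$, and $a=0$ gives $h^n\in V$. This holds for every $n$, and the power series of the cosine yields $\cos h\in V$.
\end{proof}

\begin{proposition}\label{prop:feedforward}
  Theorem~\ref{thm:main} holds in cases \textup{(i)} and \textup{(iii)}.
\end{proposition}

\begin{proof}
  In both cases $\mu$ is finite, $\varrho$ is locally bounded and not a.e.\ a polynomial, and networks of depth $L\ge2$ are bounded on $\operatorname{supp}\mu$. Let $V_L$ be the closure of $\cN^\varrho_{d,1,L,\infty}$ in $M^\phi(\mu)$. If $h$ is a scalar network of depth $L-1$, then $\varrho(ah+b)$ is one of depth $L$. Lemma~\ref{lem:key}, applied in case (iii) to $h\one_{\operatorname{supp}\mu}$, gives
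  \begin{equation*}
    \cos h\in V_L\qquad\text{for all }h\in\cN^\varrho_{d,1,L-1,\infty}.
  \end{equation*}
  For $L=2$ these $h$ are the affine functions, so $V_2=M^\phi(\mu)$ by Corollary~\ref{cor:cos}. Now let $L\ge3$ and assume $V_{L-1}=M^\phi(\mu)$. If $|f|\le1$, then
  \begin{equation*}
    |f-\cos h|\le|\arccos f-h|,
  \end{equation*}
  and a suitable $h$ makes the norm of the right-hand side arbitrarily small. Thus $V_L$ contains all bounded functions, and these are dense by Lemma~\ref{lem:DC}.
\end{proof}

\begin{remark}
  The passage through cosines goes back at least to \cite{HSW89}. Sampling an integral representation, as in Step~1, is familiar from \cite{Bar93}. Steps~2 and~4 are the argument of \cite{LLPS93}, see also \cite{Pin99}. Convolving an \emph{integrable} activation with a wave is the idea of \cite{IM88}, and \cite{Fun89} obtains such an activation from a bounded \emph{monotone} one by subtracting two translates. Formula~\eqref{eq:bump} does this for every bounded activation, whatever its behaviour at infinity. We know of no earlier use of it for this purpose.
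\end{remark}

\subsection{Narrow Neural Networks with ReLU Activation Function}

Here $\mu$ may be infinite, and we use boxes in place of cosines.

\begin{proposition}\label{prop:relu}
  Theorem~\ref{thm:main} holds in case \textup{(ii)}.
\end{proposition}

\begin{proof}
  For a box $Q=\prod_{i=1}^d[a_i,b_i]$ with $a_i\le b_i$, and $n\in\N$, set
  \begin{equation*}
    D_Q(x):=\max_{i\le d}\max\{0,\,a_i-x_i,\,x_i-b_i\},\qquad T_{Q,n}:=(1-nD_Q)^+.
  \end{equation*}
  The function $T_{Q,1}$ is bounded with compact support, and $T_{Q,n}\downarrow\one_Q$. So $T_{Q,n}\to\one_Q$ in $M^\phi(\mu)$ by Lemma~\ref{lem:DC}. The indicators of boxes, together with $0$, satisfy the hypotheses of Lemma~\ref{lem:dense}. Hence the finite sums
  \begin{equation*}
    G=\sum_jy_jT_{Q_j,n_j},\qquad y_j\in\R^m,
  \end{equation*}
  are dense in $M^\phi(\mu;\R^m)$. It remains to see that each such $G$ is a network of width $d+m+1$.

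  Consider states $(x,z,s)\in\R^d\times\R^m\times\R$ and the map $P(x,z,s):=(x,z,s^+)$. Start from $P(x,0,0)$. For each $j$ in turn, update the state as follows:
  \begin{enumerate}
    \item[(a)] for each of the $2d$ non-constant affine functions $\ell$ in the definition of $D_{Q_j}$, replace $s$ by $\ell(x)+(s-\ell(x))^+=\max\{s,\ell(x)\}$;
    \item[(b)] replace $s$, which now equals $D_{Q_j}(x)$, by $(1-n_js)^+$;
    \item[(c)] replace $(z,s)$ by $(z+sy_j,0)$.
  \end{enumerate}
  At the end $z=G(x)$. This writes $G$ as a composition of affine maps and copies of $P$.

  Choose $R>\sum_j\|y_j\|$ so large that $G$ vanishes outside $(-R,R)^d$. Replace each copy of $P$ by
  \begin{equation*}
    P_R(x,z,s):=\bigl((x+R)^+-R,\ (z+R)^+-R,\ s^+\bigr),
  \end{equation*}
  understood coordinatewise. This is a ReLU layer of width $d+m+1$ between two translations, so the new composition lies in $\cN^\varrho_{d,m,\infty,d+m+1}$. The first $P_R$ changes $x$ into $\bar x:=(\max\{x_i,-R\})_{i\le d}$. From then on the first $d+m$ coordinates of the state are at least $-R$, so $P_R$ acts as $P$. The network therefore computes $G(\bar x)$. This equals $G(x)$, since either $\bar x=x$ or both points lie outside $(-R,R)^d$.
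\end{proof}

\begin{remark}
  Narrow networks built from boxes appear in \cite{LPW17}, see also \cite{HZ26}. Running maxima are used in \cite{HS17}, and the division into $d$ input neurons, $m$ output neurons and one working neuron is the register model of \cite{KL20}. Because $G$ is represented exactly on all of $\R^d$, no UAT on compact sets and no cut-off is needed.
\end{remark}

\subsection{Neural Networks with Functional Input}

For this class, the hypothesis on $\varrho$ provides the cosines directly.

\begin{proposition}\label{prop:functional}
  Theorem~\ref{thm:main} holds in case \textup{(iv)}.
\end{proposition}

\begin{proof}
  Let $V$ be the closure of $\cN^{\mathcal H,\varrho}_{\R^d,\R}$ in the gauge norm. Fix $h\in\mathcal H$ and put $C:=\sup\psi_1(h)/\psi$. For $v\in\mathcal B_{\psi_1}(\R)$ we have $|v(h)|\le C\|v\|_{\psi_1}\psi$, and therefore
  \begin{equation*}
    N_{\phi,\mu}(v(h))\le C\,N_{\phi,\mu}(\psi)\,\|v\|_{\psi_1}.
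  \end{equation*}
  So the linear map $v\mapsto v(h)$ is continuous from $\mathcal B_{\psi_1}(\R)$ to $L^\phi(\mu)$. It sends the dense subspace $C_b(\R)$ into $M^\phi(\mu)$, so $\varrho(h)\in M^\phi(\mu)$; as $h$ is arbitrary, $V\subseteq M^\phi(\mu)$. It sends $\varrho(a\,\cdot+b)$ into $V$ for $a\in\N_0$ and $b\in\R$, because $ah+b\in\mathcal H$. Since $\varrho$ is $\psi_1$-activating, its whole range lies in $V$. In particular, $\cos(th)\in V$ for all $t\in\R$.

  By \eqref{eq:D} and Lemma~\ref{lem:DC}, it follows that $\cos g\in V$ for all $g$ in the $\Q$-vector space
  \begin{equation*}
    \mathcal G:=\{(h_1-h_2)/n:h_1,h_2\in\mathcal H,\ n\in\N\}\supseteq\mathcal H.
  \end{equation*}
  By Corollary~\ref{cor:cos}, it remains to show that $\mathcal H$ generates the Borel $\sigma$-algebra. On the compact set $K_n:=\{\psi\le n\}$, each $h\in\mathcal H$ is a uniform limit of continuous functions, hence continuous. For each coordinate $x_i$, the Stone--Weierstrass theorem gives a polynomial $p_n$ in finitely many elements of $\mathcal H$ with $|p_n-x_i|\le1/n$ on $K_n$. As $K_n\uparrow\R^d$, we get $p_n\to x_i$ pointwise, so $x_i$ is $\sigma(\mathcal H)$-measurable.
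\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\begin{remark}
  Reducing the problem to one dimension through the maps $h\in\mathcal H$ is the strategy of \cite{CST23}. Their weighted Stone--Weierstrass theorem is not needed here, since the approximation of the coordinates only has to be pointwise.
\end{remark}

\section{Distributionally Robust Approximation}\label{sec:robust}

In this section we recover \cite[Theorem~3.3]{CP25}, by the same H\"older estimate as there. Let $\mathcal M$ be a set of finite Borel measures on $\R^d$ that is \emph{weakly compact}, meaning compact for setwise convergence. The theorem is stated in terms of a finite measure $\mu$ that dominates $\mathcal M$, a finite Young function $\chi$ with $\chi(t)/t\to\infty$, and a constant $C<\infty$ such that
\begin{equation}\label{eq:pair}
  N_{\chi,\mu}\Bigl(\frac{\mathrm d\nu}{\mathrm d\mu}\Bigr)<C\qquad\text{for all }\nu\in\mathcal M.
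\end{equation}
Such data exist by \cite[Theorem~4.7.25]{Bog07} and the criterion of de la Vall\'ee Poussin, and we fix any choice. Then $\phi(t):=\sup_{s\ge0}(s|t|-\chi(s))$ is a finite Young function, and $(\phi,\chi)$ is called a Young pair \emph{associated} with $\mathcal M$.

\begin{theorem}[Robust UAT]\label{thm:robust}
  Assume that one of the cases of Theorem~\ref{thm:main} applies to $\phi$ and $\mu$. In case \textup{(iii)}, it suffices that all $\nu\in\mathcal M$, rather than $\mu$, are supported in one compact set $K$. Then, for all $f\in M^\phi(\mu;\R^m)$ and $\epsilon>0$, the corresponding class contains a network $\eta$ with
  \begin{equation*}
    \sup_{\nu\in\mathcal M}\|f-\eta\|_{L^1(\nu;\R^m)}<\epsilon.
  \end{equation*}
\end{theorem}

\begin{proof}
  In case (iii), first restrict $\mu$ to $K$, which preserves \eqref{eq:pair} and the hypothesis on $f$. Put $\delta:=\epsilon/(3C)$. Theorem~\ref{thm:main} gives $\eta$ with $N_{\phi,\mu}(f-\eta)<\delta$. For $\nu\in\mathcal M$ with density $Z$, the inequality $ts\le\phi(t)+\chi(s)$ yields
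  \begin{equation*}
    \int\|f-\eta\|\dd\nu\le\delta C\int\Bigl(\phi\Bigl(\frac{\|f-\eta\|}\delta\Bigr)+\chi\Bigl(\frac ZC\Bigr)\Bigr)\dd\mu\le2\delta C<\epsilon.\qedhere
  \end{equation*}
\end{proof}

\begin{remark}
  The theorem applies in particular to every bounded measurable $f$. In \cite[Theorem~3.3~(iv)]{CP25}, one symbol denotes both the Young function $\chi$ and the weight $\psi$. Here $\psi$ may be any weight that satisfies the hypotheses of case (iv).
\end{remark}

\section{Necessity of the Two Amendments}\label{sec:examples}

The following examples play no role in the proof. They show that cases (i) and (iv) fail, already in $L^2(\mu)$, without the added hypotheses.

\begin{example}
  Let $\varrho$ be Lebesgue-a.e.\ constant. An instance is $\varrho=\one_{\{0\}}$, which is measurable, bounded and non-constant. Let $\mu$ be Lebesgue measure on $[0,1]^d$. Every neuron $\varrho(a^\top x+b)$ of the first hidden layer is $\mu$-a.e.\ constant, and hence so is every network of depth $L\ge2$. These networks are not dense. So the condition in (i) characterizes the bounded activations that give density for every finite measure.
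\end{example}

\begin{example}
  Let $\mathcal H=\{x\mapsto a^\top x+b:a\in A,\ b\in\R\}$ be any additive family of affine maps that violates \eqref{eq:D}. An instance is $A=[0,\infty)^2\subset\R^2$, where \eqref{eq:D} fails for $x_1-x_2$. The closure $\Gamma$ of $\{ta:t\in\R,\ a\in A\}$ is not all of $\R^d$, since otherwise \eqref{eq:D} would hold. As $\Gamma=-\Gamma$, there is a real Schwartz function $g\ne0$ whose Fourier transform vanishes on $\Gamma$: take for $\hat g$ a non-zero real even test function supported outside $\Gamma$. Set
  \begin{equation*}
    \mathrm d\mu:=|g|\dd x,\quad\phi(t):=t^2,\quad\psi(x):=1+\|x\|^2,\quad\psi_1(t):=1+t^2,\quad\varrho(t):=(1-|t|)^+.
  \end{equation*}
  All hypotheses of (iv) other than \eqref{eq:D} hold. Indeed, $\mu$ is finite and $\psi\in L^2(\mu)$. Each affine $h$ satisfies $\sup\psi_1(h)/\psi<\infty$ and is the $\|\cdot\|_\psi$-limit of $\max\{-n,\min\{h,n\}\}$. Finally, $\varrho$ is $\psi_1$-activating, because $C_c(\R)$ is dense in $\mathcal B_{\psi_1}(\R)$ and each $v\in C_c(\R)$ is the uniform limit of its interpolants $\sum_{j\in\mathbb Z}v(j/n)\varrho(n\,\cdot-j)$.

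  For $a\in A$, the image of the signed measure $g\dd x$ under $x\mapsto a^\top x$ has Fourier transform $t\mapsto\hat g(ta)=0$, so it is zero. Consequently,
  \begin{equation*}
    \int\varrho(a^\top x+b)\operatorname{sgn}g(x)\dd\mu(x)=\int\varrho(a^\top x+b)\,g(x)\dd x=0,\qquad a\in A,\ b\in\R.
  \end{equation*}
  Thus the non-zero element $\operatorname{sgn}g$ of $L^2(\mu)$ is orthogonal to all networks. This construction is the familiar obstruction to the Cram\'er--Wold theorem with a restricted set of directions; see \cite{BMR97} for that problem. We note that \cite[Standing Assumption~2.14]{AS26} does require closure under subtraction.
\end{example}

\appendix
\section{Essentials from Analysis}\label{sec:appendix}

From the theory of Orlicz spaces (see \cite{RR91}) we use only direct consequences of the convexity of $\phi$. The gauge norm is a norm on $L^\phi(\mu;\R^m)$, and it is monotone in $\|f(\cdot)\|$. If $N_{\phi,\mu}(f)<k$, then $\int\phi(\|f\|/k)\dd\mu\le1$. The heart is closed: if $g\in M^\phi(\mu;\R^m)$ and $N_{\phi,\mu}(f-g)<1/(2\alpha)$, then $\phi(\alpha\|f\|)$ is bounded by the integrable function $\frac12\phi(2\alpha\|f-g\|)+\frac12\phi(2\alpha\|g\|)$.

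The monotone class theorem is used in the following form, see \cite[Theorem~2.12.9]{Bog07}.

\begin{theorem}[Monotone Class Theorem]\label{thm:MCT}
  Let $\mathcal V$ be a vector space of bounded real functions on a set. Assume that it contains the constants and is closed under pointwise limits of uniformly bounded sequences. If $\mathcal C\subseteq\mathcal V$ is closed under multiplication, then $\mathcal V$ contains every bounded $\sigma(\mathcal C)$-measurable function.
\end{theorem}

Beyond this, the proof of Theorem~\ref{thm:main} uses dominated convergence, Fubini's theorem, the strong law of large numbers for bounded random variables, the Stone--Weierstrass theorem on compact sets, and two facts about functions on $\R$. An integrable function with zero Fourier transform vanishes a.e. A locally integrable function with zero $n$-th distributional derivative agrees a.e.\ with a polynomial.

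\end{document}
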